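# The Complexity of Sparse Multinomial Naive Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse multinomial naive Bayes seeks the most likely class-conditional word distributions that differ on at most $k$ of $n$ features. The best known result is a convex relaxation for two classes that is tight up to four features, and the complexity of the problem has been open. We show that the problem is NP-hard already for two classes. For two classes we also show that the relaxation is tight up to a single feature, which is optimal, and we give a fully polynomial approximation scheme whose running time is nearly linear in $n$. Such a polynomial scheme exists for every fixed number of classes. For an unrestricted number of classes, a local search algorithm recovers a $1-O(1/\log k)$ fraction of the optimal gain in log-likelihood, and improving the order of this loss is NP-hard. The algorithm yields an approximation scheme with exponent $2^{O(1/\epsilon)}$. Under the exponential time hypothesis this exponent cannot be lowered to $2^{o(1/\epsilon)}$.

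## 1 Introduction

Our subject is the sparse multinomial naive Bayes problem

$$
\max_{\boldsymbol\theta_1,\dots,\boldsymbol\theta_C\in\Delta}\ \sum_{j=1}^n\sum_{c=1}^C f_{jc}\log\theta_{jc}
\quad\text{s.t.}\quad
\big|\{j:\ \theta_{j1},\dots,\theta_{jC}\text{ are not all equal}\}\big|\le k, \tag{1}
$$

in which $\Delta$ denotes the distributions on $n$ features and the integer $f_{jc}\ge0$ counts the occurrences of feature $j$ in class $c$. A feature with the same probability in every class cancels from the prediction rule. A solution of (1) is therefore a classifier that reads at most $k$ features.

Multinomial naive Bayes is a standard model for text classification (McCallum and Nigam, 1998). Its vocabulary is commonly reduced by scoring each word separately and keeping the highest scores (Yang and Pedersen, 1997). Problem (1) instead selects the vocabulary and fits the model under one likelihood criterion. The difficulty is that each $\boldsymbol\theta_c$ must sum to one, so the value of a feature depends on which others are selected.

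Askari, d'Aspremont and El Ghaoui (2020) introduced (1) for two classes. They solved its Bernoulli counterpart exactly and gave a one-dimensional convex relaxation for the multinomial case. Writing $\phi(k)$ for the optimum and $\psi(k)$ for the value of the relaxation, they used the Shapley–Folkman theorem to prove $\psi(k-4)\le\phi(k)\le\psi(k)$. Their work leaves open whether (1) can be solved in polynomial time. To our knowledge, no hardness result, approximation scheme, or guarantee for many classes was known. The objective is not submodular in the selected set, so the usual greedy analysis does not apply.

Several of our tools come from earlier work. Dubiner, Gavish and Singer (2013) treat relaxed maximum entropy by reducing normalization to one scalar, drawing the coordinates in a plane, and updating a few sums one coordinate at a time. We use this technique for two classes, together with the exchange walk between Lagrangian optima of Ravi and Goemans (1996). Our dynamic program rounds numbers in the manner of Ibarra and Kim (1975). The closest precedent for our local search is the $1-O(1/k)$ guarantee of Cevallos, Eisenbrand and Zenklusen (2017) for sums of pairwise distances of negative type. Our objective has unequal weights and an unbounded, asymmetric divergence. We therefore search with a modified objective, a device known as non-oblivious local search (Khanna et al., 1998).

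The results appear in the following order. In Sec. 2 we express (1) as the maximization of a set function, the gain in log-likelihood over the model with no selected features. All approximation ratios refer to this gain. In Sec. 3 we prove $\psi(k-1)\le\phi(k)$ for two classes, with a nearly linear time rounding algorithm. In Sec. 4 we give a fully polynomial approximation scheme for fixed $C$, and a polynomial time algorithm with ratio $1-O(1/\log k)$ for arbitrary $C$. In Sec. 5 we prove the corresponding lower bounds. Exact solution is NP-hard for $C=2$, and for arbitrary $C$ it is NP-hard to achieve the ratio $1-c_0/\log k$ for some constant $c_0>0$. In Sec. 6 we extend the analysis of the relaxation to more classes.

## 2 Sparse Naive Bayes: Basic Properties

### 2.1 Notation

Vectors are bold and logarithms are natural. Feature $j$ has *weight* $w_j=\sum_c f_{jc}$, which we assume positive, and *profile* $\mathbf r_j=(f_{jc}/w_j)_c$. The total count is $T=\sum_j w_j$. For a nonempty set $S$ of features, define

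$$
\mathcal W(S)=\sum_{j\in S}w_j,\qquad \mathcal B_c(S)=\sum_{j\in S}f_{jc},\qquad \mu_c(S)=\mathcal B_c(S)/\mathcal W(S).
$$

We call $\boldsymbol\mu(S)$ the *center* of $S$, and we write $S+j$ and $S-i$ for adding and removing an element. We assume that $1\le k\le n$. We also assume that the profiles are not all equal, since otherwise no selection improves the likelihood.

For $a,b\ge0$ let $d(a,b)=a\log(a/b)-a+b$, with $d(0,b)=b$ and with $d(a,0)=\infty$ for $a>0$. For nonnegative vectors, which need not sum to one, let $D(\mathbf a,\mathbf b)=\sum_c d(a_c,b_c)$. The function $d$ is nonnegative, homogeneous of degree one, and convex in $b$. For $b>0$, Taylor's formula gives

$$
d(a,b)=(a-b)^2\int_0^1\frac{1-s}{b+s(a-b)}\,ds. \tag{2}
$$

From (2), and from $\log x\ge1-1/x$ at $x=\sqrt{a/b}$, we obtain

$$
\frac{(a-b)^2}{2\max\{a,b\}}\le d(a,b)\le\frac{(a-b)^2}{b},
\qquad d(a,b)\ge(\sqrt a-\sqrt b)^2. \tag{3}
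$$

For $b,b'>0$, direct expansion gives

$$
d(a,b')=d(a,b)+d(b,b')+(a-b)\log(b/b'). \tag{4}
$$

### 2.2 The Solution for a Fixed Support

For a vector $\boldsymbol\beta\ge0$ define

$$
h_j(\boldsymbol\beta)=w_jD(\mathbf r_j,\boldsymbol\beta),\qquad
H_S(\boldsymbol\beta)=\sum_{j\in S}h_j(\boldsymbol\beta),\qquad
F(S)=H_S(\boldsymbol\mu(S)),
$$

and let $F(\emptyset)=0$. The linear terms of $d$ cancel in $F$, so

$$
F(S)=\sum_{j\in S}\sum_c f_{jc}\log r_{jc}+\mathcal W(S)\log\mathcal W(S)-\sum_c\mathcal B_c(S)\log\mathcal B_c(S). \tag{5}
$$

Let $\ell_0=\sum_jw_j\log(w_j/T)$ be the log-likelihood of the best model in which all classes agree. The following lemma extends the two-class calculation of Askari et al. (2020).

**Lemma 1.** *The largest log-likelihood among models whose classes agree outside $S$ is $\ell_0+F(S)$.*

*Proof.* The claim is immediate for $S=\emptyset$. Otherwise, the classes share their probabilities $\theta_j$ outside $S$, so they all give $S$ the same mass $s$. For $j\in S$ write $\theta_{jc}=s\theta'_{jc}$, where each $\boldsymbol\theta'_c$ is a distribution on $S$. The log-likelihood equals

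$$
\Big[\mathcal W(S)\log s+\sum_{j\notin S}w_j\log\theta_j\Big]+\sum_c\Big[\sum_{j\in S}f_{jc}\log\theta'_{jc}\Big].
$$

The brackets are separate multinomial log-likelihoods. They are maximized by $s=\mathcal W(S)/T$, $\theta_j=w_j/T$ and $\theta'_{jc}=f_{jc}/\mathcal B_c(S)$, with $\boldsymbol\theta'_c$ arbitrary when $\mathcal B_c(S)=0$. Substituting and subtracting $\ell_0$ gives (5). ∎

Problem (1) thus amounts to finding a set that attains

$$
\phi(k)=\max_{|S|\le k}F(S).
$$

Apply (4) with $(a,b,b')=(r_{jc},\mu_c(S),\beta_c)$, multiply by $w_j$, and sum over $j\in S$ and $c$. The last term vanishes, which leaves the familiar decomposition of a Bregman divergence around its centroid (Banerjee et al., 2005):

$$
H_S(\boldsymbol\beta)=F(S)+\mathcal W(S)\,D(\boldsymbol\mu(S),\boldsymbol\beta). \tag{6}
$$

Our conventions for $d$ make (6) valid when some coordinates are zero. It follows that $F(S)=\min_{\boldsymbol\beta\ge0}H_S(\boldsymbol\beta)$. Since every $h_j$ is nonnegative, $F$ is monotone, and some optimal set has exactly $k$ elements.

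**Precision.** We have $F(S)=0$ exactly when the profiles in $S$ coincide. Otherwise $|f_{jc}-w_j\mu_c(S)|\ge1/T$ for some $j\in S$ and some $c$. By (3) and (5), every nonzero gain satisfies

$$
\frac1{2T^3}\le F(S)\le T\log T. \tag{7}
$$

Gains can therefore be evaluated to relative accuracy $\epsilon$ using $O(\log(TC/\epsilon))$ bits. Our polynomial time bounds hold in the bit model, with the counts written in binary.

## 3 Geometry of the Two-Class Problem

Let $C=2$ and parameterize the open simplex by $\boldsymbol\beta(t)=(e^t,1)/(1+e^t)$. Each feature becomes a nonnegative convex curve in the plane,

$$
h_j(t)=\sum_c f_{jc}\log r_{jc}+w_j\log(1+e^t)-f_{j1}t,
$$

whose slope is at most $w_j$ in absolute value. Hence every $H_S(t)$ is $T$-Lipschitz. It decreases to the left of

$$
\tau(S)=\log\big(\mathcal B_1(S)/\mathcal B_2(S)\big)\in[-\infty,\infty]
$$

and increases to the right of it. Its infimum is $F(S)$.

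A *top set* at $t$ consists of $k$ highest curves at $t$. Its total height is $E(t)=\max_{|S|=k}H_S(t)$, which is also $T$-Lipschitz. After subtracting $\ell_0$, the relaxation of Askari et al. (2020) is

$$
\psi(k)=\inf_t E(t).
$$

At the minimum of $E$, several curves may cross and no top set need be stationary. However, we can find two top sets that differ by one exchange, such that one rises to the left and the other rises to the right. Their union is high everywhere.

**Theorem 2.** *For two classes, $\phi(k)\le\psi(k)\le\phi(k+1)$. For any $\xi\in(0,1)$, a set of at most $k+1$ features with gain at least $\psi(k)-\xi$ can be found with $O(n\log(T/\xi))$ arithmetic operations and evaluations of elementary functions.*

*Proof.* The first inequality holds because $F(S)\le H_S(t)\le E(t)$ whenever $|S|=k$.

We maintain points $t^-<t^+$ and top sets $S^-,S^+$ at these points such that

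$$
\tau(S^-)\ge t^-,\qquad \tau(S^+)\le t^+.
$$

We may start with $t^\pm=\pm2T$. Indeed, some feature has $f_{j2}\ge1$, so $E(2T)\ge2T-T\log2$, whereas $H_S(0)\le T\log2$ for every $S$. Thus a top set at $2T$ is higher there than at $0$, and it has $\tau\le2T$. The argument at $-2T$ is symmetric.

At each step we find a top set at the midpoint by linear time selection. Comparing its value of $\tau$ with the midpoint tells us which endpoint to replace. We stop when $t^+-t^-\le\zeta:=\xi/(4T)$. On the final interval, $H_{S^\pm}(t)\ge E(t)-2T\zeta$.

Now walk from $S^-$ to $S^+$, replacing one element of $S^-\setminus S^+$ by one of $S^+\setminus S^-$ at each step. For a set $S$ on the walk, let $S'$ consist of $S^-\cap S^+$ and the elements of $S^-\cup S^+$ outside $S$. Then $|S'|=k$ and $H_S+H_{S'}=H_{S^-}+H_{S^+}$. Since $H_{S'}\le E$,

$$
H_S(t)\ge E(t)-4T\zeta\ge\psi(k)-\xi\qquad\text{for all }t\in[t^-,t^+]. \tag{8}
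$$

Let $U$ be the last set on the walk with $\tau(U)\ge t^-$. Let $V$ be its successor, or let $V=U$ if $U=S^+$. In either case $\tau(V)\le t^+$ and $|U\cup V|\le k+1$. Because the curves are nonnegative,

$$
H_{U\cup V}(t)\ge H_U(t)\ge H_U(t^-)\quad(t\le t^-),\qquad
H_{U\cup V}(t)\ge H_V(t)\ge H_V(t^+)\quad(t\ge t^+).
$$

Together with (8), this shows that $H_{U\cup V}(t)\ge\psi(k)-\xi$ for every $t$. Hence $F(U\cup V)\ge\psi(k)-\xi$, and letting $\xi\to0$ gives $\psi(k)\le\phi(k+1)$.

The bisection takes $O(\log(T/\xi))$ steps of cost $O(n)$. The walk costs $O(n)$, since an exchange updates $\mathcal B_1$ and $\mathcal B_2$ in constant time. ∎

Exact real arithmetic is unnecessary here. Evaluating each $h_j$ and $\tau$ to within $\zeta$ changes the bounds above by $O(T\zeta)$, which is absorbed by decreasing $\zeta$ by a constant factor.

The $k-1$ largest of $k$ nonnegative numbers carry at least a $1-1/k$ fraction of their sum. For $k\ge2$, Theorem 2 therefore gives

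$$
(1-1/k)\,\psi(k)\le\psi(k-1)\le\phi(k)\le\psi(k). \tag{9}
$$

A small example shows that the extra feature is needed for every $k$. Take $k$ features with counts $(1,0)$ and $k$ features with counts $(0,2)$. In terms of $\beta=\beta_1$, their curves are $-\log\beta$ and $-2\log(1-\beta)$. The function $E$ is minimized where they cross, at $\beta=(3-\sqrt5)/2$. Every set of size $k$ has height $\psi(k)$ at this point. The point is irrational and all centers are rational, so (6) gives $\phi(k)<\psi(k)$.

## 4 Approximation Algorithms

We now enforce the budget exactly. Since $\phi(1)=0$, we assume $k\ge2$, in which case $\phi(k)>0$. Throughout this section $O$ is an optimal set of size $k$, $\phi=F(O)$, and $0<\epsilon<1$.

### 4.1 Dynamic Programming for Few Classes

By (6), $F(S)$ is close to the additive function $H_S(\boldsymbol\beta)$ when the center of $S$ is close to $\boldsymbol\beta$. We can thus guess the optimal center and solve a knapsack problem. A uniform grid of guesses does not suffice, because $\phi$ may be exponentially smaller than $T$. We instead locate the center in square-root coordinates, relative to the heaviest feature.

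**Theorem 3.** *A set of at most $k$ features with gain at least $(1-\epsilon)\phi(k)$ can be found in time $n\,(kC/\epsilon)^{O(C)}\operatorname{poly}(\log T)$. For two classes, time $n\operatorname{poly}(1/\epsilon,\log T)$ suffices for every $k$.*

*Proof.* Let $*$ denote a feature of largest weight, and set $\eta=1/\lceil17k\sqrt{C/\epsilon}\,\rceil$.

*Guessing the center.* Let $a$ be a heaviest member of $O$ and write $\boldsymbol\mu=\boldsymbol\mu(O)$. We guess integer powers of two, $\nu$ and $\rho$, such that

$$
\nu\le w_a<2\nu,\qquad \phi\le\nu\rho^2<4\phi.
$$

By (7) there are $O(\log^2T)$ pairs to try. Since $h_a(\boldsymbol\mu)\le\phi$, the last inequality of (3) gives $|\sqrt{r_{ac}}-\sqrt{\mu_c}|\le\rho$. The same inequality, applied at the center of $\{a,*\}$, gives

$$
\phi\ge F(\{a,*\})\ge\tfrac12w_a\big(\sqrt{r_{ac}}-\sqrt{r_{*c}}\big)^2 ,
$$

where we used $w_*\ge w_a$. Thus $|\sqrt{\mu_c}-\sqrt{r_{*c}}|\le3\rho$ for every $c$.

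We try every $\boldsymbol\beta$ for which each $\sqrt{\beta_c}$ is a positive integer multiple of $\eta\rho$ within $4\rho$ of $\sqrt{r_{*c}}$. There are at most $(8/\eta+1)^C$ choices, and one of them satisfies $0<\sqrt{\beta_c}-\sqrt{\mu_c}\le\eta\rho$ for all $c$. With $s_c=\nu\rho\sqrt{\beta_c}$, this choice has

$$
0<\beta_c-\mu_c\le2\eta s_c/\nu. \tag{10}
$$

*The dynamic program.* Put $e_{jc}=f_{jc}-w_j\beta_c$ and $x_{jc}=\lfloor e_{jc}/(\eta s_c)\rfloor$. Discard every feature with $|e_{jc}|>3ks_c$ for some $c$. Among the remaining features, maximize $H_S(\boldsymbol\beta)$ subject to

$$
|S|\le k,\qquad \max_{j\in S}w_j\ge\nu,\qquad \Big|\sum_{j\in S}x_{jc}\Big|\le5k\quad\text{for all }c.
$$

One pass over the features solves this problem. The state records the number of chosen features, whether one of them has weight at least $\nu$, and $C$ integer sums of magnitude $O(k^2/\eta)$. There are $(kC/\epsilon)^{O(C)}$ states. We return the set of largest gain over all guesses.

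*The optimal set is feasible.* Fix the correct guess. For $j\in O$, both $f_{jc}$ and $w_j\mu_c$ are at most $\mathcal B_c(O)\le2k\nu\beta_c$, and $d(f_{jc},w_j\mu_c)\le\phi$. By (3),

$$
|f_{jc}-w_j\mu_c|\le\sqrt\phi\,\big(\sqrt{f_{jc}}+\sqrt{w_j\mu_c}\big)\le2\sqrt{2k}\,s_c.
$$

With (10) we get $|e_{jc}|\le(2\sqrt{2k}+4\eta)s_c\le3ks_c$, so $j$ is not discarded. Moreover,

$$
\Big|\sum_{j\in O}e_{jc}\Big|=\mathcal W(O)(\beta_c-\mu_c)\le4k\eta s_c,
$$

which implies $|\sum_{j\in O}x_{jc}|\le5k$.

*The output is nearly optimal.* Let $S$ be the set found for the correct guess. Then $H_S(\boldsymbol\beta)\ge H_O(\boldsymbol\beta)\ge\phi$. The constraints give $\mathcal W(S)\ge\nu$ and $|\mathcal B_c(S)-\mathcal W(S)\beta_c|\le6k\eta s_c$. By (6) and (3),

$$
F(S)\ge\phi-\sum_c\frac{(6k\eta s_c)^2}{\nu\beta_c}
=\phi-36k^2\eta^2C\nu\rho^2\ge(1-\epsilon/2)\phi.
$$

The constraints involve only rational numbers. The remaining slack $\epsilon\phi/2$ covers the evaluation of logarithms.

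For two classes we use this algorithm when $k<2/\epsilon$. Otherwise we apply Theorem 2 with budget $k-1$ and $\xi=\epsilon/(4T^3)$. By (7) and (9), the resulting gain is at least $(1-\epsilon)\phi$. ∎

### 4.2 Local Search for Many Classes

When $C$ is large we cannot guess the center, and we turn to local search. Unequal weights cause two problems. First, a single heavy feature can move the center far. We prevent this by reserving a small part of the budget for the heaviest features. Second, a much heavier set can gain more from rare classes than any single exchange reveals. We compensate by giving total weight a small reward in the search objective.

Assume $\log k\ge24$ and put $\delta=1/\log k$ and $m=\lceil\delta k\rceil$. In this range $\delta\le1/24$, and

$$
\frac m{k-m}\le2\delta,\quad
\log m-1\ge\frac1{2\delta},\quad
\log\frac{\sqrt m}2-1\ge\frac1{3\delta},\quad
\max\Big\{\frac4{\sqrt m},\frac8{\delta m},\frac{6k}{m^2}\Big\}\le\delta. \tag{11}
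$$

**Algorithm 1** (local search with a weight reward).

1. Let $A$ consist of $m$ features of largest weight, and define $\Psi(S)=F(S)\,\mathcal W(S)^{6\delta}$.
2. Start from any $S\supseteq A$ of size $k$ that contains two different profiles.
3. Look for $i\in S\setminus A$ and $j\notin S$ with $\Psi(S-i+j)\ge(1+k^{-2})\Psi(S)$. If such a pair is found, make the exchange and repeat this step.
4. Return $S$.

The analysis only needs that, at termination, no allowed exchange multiplies $\Psi$ by more than $1+2k^{-2}$. Relative accuracy of order $k^{-2}$ therefore suffices in step 3.

Fix a set $S\supseteq A$ of size $k$, and abbreviate $F=F(S)$, $\mathcal W=\mathcal W(S)$ and $\boldsymbol\mu=\boldsymbol\mu(S)$. By the choice of $A$,

$$
w_j\le\mathcal W(A)/m\le\mathcal W/m\qquad\text{for all }j\notin A. \tag{12}
$$

For $j\notin S$, the center of $S+j$ is $\boldsymbol\mu^j=\boldsymbol\mu+\omega_j(\mathbf r_j-\boldsymbol\mu)$, where $\omega_j=w_j/(\mathcal W+w_j)\le1/m$. By (6), adding $j$ gains

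$$
G_j:=F(S+j)-F=h_j(\boldsymbol\mu^j)+\mathcal W\,D(\boldsymbol\mu,\boldsymbol\mu^j). \tag{13}
$$

We first show that the two halves of an exchange hardly interact.

**Lemma 4.** *For $i\in S\setminus A$ and $j\notin S$,*

$$
F(S-i+j)-F\ge(1-\delta)G_j-(1+4\delta)h_i(\boldsymbol\mu).
$$

*Proof.* We begin with the cost of removing $i$ from $S+j$. Let $\boldsymbol\mu'$ be the center of $S-i+j$, and let $\omega=w_i/\mathcal W(S+j)\le1/m$. By (6),

$$
F(S-i+j)=F(S+j)-h_i(\boldsymbol\mu^j)-\mathcal W(S-i+j)\,D(\boldsymbol\mu',\boldsymbol\mu^j).
$$

Fix a class $c$ and write $r=r_{ic}$ and $b=\mu^j_c$. Classes with $b=0$ contribute nothing, so let $b>0$. Since $\mu'_c-b=-\omega(r-b)/(1-\omega)$, the upper bound in (3) gives

$$
\mathcal W(S-i+j)\,d(\mu'_c,b)\le w_i\,\frac{\omega(r-b)^2}{(1-\omega)b}.
$$

We have $r\le b/\omega$, and the integral in (2) decreases in $a$. Evaluating that integral at $a=b/\omega$ yields

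$$
d(r,b)\ge(r-b)^2\,\frac{\omega\big(\log(1/\omega)-1+\omega\big)}{(1-\omega)^2b}
\ge(\log m-1)\frac{\omega(r-b)^2}{(1-\omega)b}.
$$

Combining the last two displays, summing over $c$ and using (11), we obtain

$$
F(S-i+j)\ge F+G_j-(1+2\delta)h_i(\boldsymbol\mu^j). \tag{14}
$$

Next we compare $h_i(\boldsymbol\mu^j)$ with $h_i(\boldsymbol\mu)$. We claim that for every class,

$$
d(r,\mu^j_c)\le(1+\delta)\,d(r,\mu_c)+(4/\delta)\,d(\mu_c,\mu^j_c). \tag{15}
$$

If $\mu_c=0$, then $r=0$ and the claim is immediate. Otherwise let $u=\log(\mu_c/\mu^j_c)$, and note that $u\le\log(1+w_j/\mathcal W)\le\delta$. For every real $s$ we have $d(r,\mu_c)\ge rs-\mu_c(e^s-1)$, as one sees by maximizing over $s$. Take $s=u/\delta\le1$ and use $e^s-1-s\le s^2$. This gives

$$
(r-\mu_c)u\le\delta\,d(r,\mu_c)+\mu_cu^2/\delta.
$$

Also $d(\mu_c,\mu^j_c)=\mu_c(e^{-u}-1+u)\ge\mu_cu^2/3$, because $u\le1$. Substituting both bounds into (4) proves (15).

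By (12) and (13), $w_iD(\boldsymbol\mu,\boldsymbol\mu^j)\le G_j/m$. Hence (15) implies

$$
h_i(\boldsymbol\mu^j)\le(1+\delta)h_i(\boldsymbol\mu)+\frac{4G_j}{\delta m}.
$$

Inserting this into (14) and using (11) proves the lemma. ∎

We next bound the optimum in terms of the single additions. The natural bound $F(O)\le H_O(\boldsymbol\mu)$ may be infinite, since $O$ may contain classes that $S$ misses. We therefore raise $\boldsymbol\mu$ in the classes where it is much too small. Let

$$
J=O\setminus S,\qquad G=\sum_{j\in J}G_j,\qquad R=\frac1{\mathcal W}\sum_{j\in J}w_j.
$$

**Lemma 5.** $F(O)\le H_{O\cap S}(\boldsymbol\mu)+(1+\delta)G+3\delta(1+R)G$.

*Proof.* For $j\in J$ let $g_{jc}=w_jd(r_{jc},\mu^j_c)$. By (13), $\sum_{j\in J}\sum_cg_{jc}\le G$. Call the pair $(j,c)$ *large* if $r_{jc}>\sqrt m\,\mu_c$, and *small* otherwise.

Consider a small pair with $\mu_c>0$. Convexity of $d$ in its second argument, followed by the first inequality of (3), gives

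$$
d(r_{jc},\mu^j_c)\ge d(r_{jc},\mu_c)-\omega_j\frac{(r_{jc}-\mu_c)^2}{\mu_c}
\ge\Big(1-\frac2{\sqrt m}\Big)d(r_{jc},\mu_c).
$$

By (11), it follows that

$$
w_jd(r_{jc},\mu_c)\le(1+\delta)g_{jc}. \tag{16}
$$

For a small pair with $\mu_c=0$, both sides of (16) are zero.

A large pair satisfies $\mu_c\le\mu^j_c\le\mu_c+f_{jc}/\mathcal W\le2r_{jc}/\sqrt m$. Therefore

$$
g_{jc}\ge f_{jc}\Big(\log\frac{\sqrt m}{2}-1\Big)\ge\frac{f_{jc}}{3\delta}.
$$

Let $Z_c$ be the sum of $f_{jc}$ over the large pairs in class $c$. Then $\sum_cZ_c\le3\delta G$.

Set $\beta_c=\mu_c+Z_c/\mathcal W$. For every $b\in[\mu_c,\beta_c]$, the definition of $d$ gives $d(a,\beta_c)\le d(a,b)+Z_c/\mathcal W$. We apply this to each term of $H_O(\boldsymbol\beta)$, taking $b=\mu^j_c$ for large pairs and $b=\mu_c$ for small pairs and for $j\in O\cap S$. With (16), we get

$$
F(O)\le H_O(\boldsymbol\beta)\le H_{O\cap S}(\boldsymbol\mu)+(1+\delta)G+\frac{\mathcal W(O)}{\mathcal W}\sum_cZ_c.
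$$

Since $\mathcal W(O)/\mathcal W\le1+R$, the lemma follows. ∎

The error in Lemma 5 grows with $R$. The exponent of $\mathcal W$ in $\Psi$ was chosen to cancel this growth.

**Theorem 6.** *For any number of classes and $\log k\ge24$, Algorithm 1 runs in polynomial time and returns a set $S$ of size $k$ with*

$$
\phi(k)\le\Big(1+\frac{24}{\log k}\Big)F(S).
$$

*Proof.* By (7), $\Psi$ stays between $1/(2T^3)$ and $T^2\log T$. The algorithm thus makes $O(k^2\log T)$ exchanges, and it examines at most $kn$ candidates for each. Let $S$ be its output.

We assign to each $j\in J$ a partner $\pi(j)\in S\setminus A$. The set $I=S\setminus(O\cup A)$ satisfies $|I|\le|J|\le|I|+m$. Match $|I|$ elements of $J$ one-to-one with $I$. Assign all the remaining elements to a member of $S\setminus A$ that minimizes $h_i(\boldsymbol\mu)$. This minimum is at most $F/(k-m)$. By (11) and (12),

$$
\sum_{j\in J}h_{\pi(j)}(\boldsymbol\mu)\le H_{S\setminus O}(\boldsymbol\mu)+2\delta F,
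\qquad
\sum_{j\in J}w_{\pi(j)}\le\sum_{i\in I}w_i+\mathcal W(A)\le\mathcal W. \tag{17}
$$

Let $y_j=(w_j-w_{\pi(j)})/\mathcal W$. Then $|y_j|\le1/m$ and $\sum_{j\in J}y_j\ge R-1$. Taylor's formula gives $(1+y_j)^{-6\delta}\le1-6\delta y_j+2y_j^2$. The stopping condition therefore implies

$$
F(S-\pi(j)+j)\le(1+2k^{-2})(1+y_j)^{-6\delta}F\le\big(1-6\delta y_j+6m^{-2}\big)F.
$$

We combine this with Lemma 4 and sum over $j\in J$. Using (11), (17) and $H_{S\setminus O}(\boldsymbol\mu)\le F$, we find

$$
\begin{aligned}
(1-\delta)G&\le(1+4\delta)\big(H_{S\setminus O}(\boldsymbol\mu)+2\delta F\big)+6\delta(1-R)F+\delta F\\
&\le H_{S\setminus O}(\boldsymbol\mu)+(14\delta-6\delta R)F.
\end{aligned}
$$

Since $\delta\le1/24$, this shows that $G\le2F$. Adding $\delta G\le2\delta F$ to both sides gives

$$
G\le H_{S\setminus O}(\boldsymbol\mu)+(16\delta-6\delta R)F.
$$

On the other hand, Lemma 5 and $G\le2F$ give

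$$
F(O)\le H_{O\cap S}(\boldsymbol\mu)+G+(8\delta+6\delta R)F.
$$

When we combine the last two bounds, the terms in $R$ cancel. As $H_{O\cap S}(\boldsymbol\mu)+H_{S\setminus O}(\boldsymbol\mu)=F$, we conclude that $F(O)\le(1+24\delta)F$. ∎

**Corollary 7.** *For any number of classes, a set of at most $k$ features with gain at least $(1-\epsilon)\phi(k)$ can be found in time $n^{\exp(24/\epsilon)}\operatorname{poly}(n,C,\log T,1/\epsilon)$.*

*Proof.* If $\log k\ge24/\epsilon$, run Algorithm 1. Otherwise evaluate every set of size $k$ to relative accuracy $\epsilon/2$ and return the best. ∎

We have not optimized the constants. Theorem 6 and Corollary 7 determine the order of the best possible guarantee, but they do not give useful numerical bounds at practical values of $k$.

## 5 Hardness of Feature Selection

We first show that Theorems 2 and 3 cannot be replaced by an efficient exact algorithm unless P = NP. The reduction makes all the curves of Sec. 3 pass almost through one point, with prescribed slopes. The best set is then one whose slopes cancel.

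**Theorem 8.** *Problem (1) is NP-hard for two classes.*

*Proof.* We reduce from Subset Sum (Karp, 1972). Given positive integers $b_1,\dots,b_p$ and a positive target $b$, form the list

$$
(a_1,\dots,a_{2p+1})=(b_1+1,\dots,b_p+1,\ \underbrace{1,\dots,1}_{p},\ -b-p)
$$

and put $k=p+1$. A sublist of size $k$ with sum zero must contain the negative entry. Hence such a sublist exists exactly when the Subset Sum instance is solvable.

Let $\Lambda=\sum_ja_j^2$ and $M=2k\Lambda$. Define the nonnegative integer counts

$$
f_{j1}=Ma_j^2+a_j,\qquad f_{j2}=Ma_j^2-a_j.
$$

Let $\mathbf u=(\frac12,\frac12)$. For $|x|\le1$, define

$$
g(x)=D\Big(\big(\tfrac{1+x}2,\tfrac{1-x}2\big),\mathbf u\Big)=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)},
\qquad\text{so that}\qquad
\frac{x^2}2\le g(x)\le\frac{x^2}2+\frac{x^4}2.
$$

Then $h_j(\mathbf u)=2Ma_j^2\,g(1/(Ma_j))$ lies between $M^{-1}$ and $M^{-1}+M^{-3}$. For $|S|=k$, write $a(S)=\sum_{j\in S}a_j$. By (6),

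$$
F(S)=H_S(\mathbf u)-\mathcal W(S)\,g\big(2a(S)/\mathcal W(S)\big).
$$

If $a(S)=0$, then $F(S)\ge k/M$. Otherwise $|a(S)|\ge1$, and since $\mathcal W(S)\le2M\Lambda$,

$$
F(S)\le\frac kM+\frac k{M^3}-\frac1{M\Lambda}\le\frac kM-\frac1{2M\Lambda}.
$$

Thus an optimal support, padded to size $k$, has sum zero whenever any set of size $k$ does. The gap has polynomial bit length, so computing the optimal value to polynomially many bits is NP-hard as well. ∎

For many classes, counts in $\{0,1\}$ already make approximation hard. If all counts are in $\{0,1\}$ and every feature has weight $q$, then (5) becomes

$$
F(S)=kq\log k-\sum_c\mathcal B_c(S)\log\mathcal B_c(S)\qquad\text{for }|S|=k. \tag{18}
$$

The last sum penalizes features that share a class.

We use two known results. First, there is a constant $\kappa>0$ for which the following problem is NP-hard: given a graph of maximum degree three and an integer $k$, distinguish independence number at least $k$ from independence number at most $(1-\kappa)k$ (Berman and Karpinski, 1999). Second, given a graph whose vertices are partitioned into $p$ colors, deciding whether it has a clique with one vertex of each color is W[1]-hard with parameter $p$ (Fellows et al., 2009). The exponential time hypothesis asserts that 3-SAT on $N$ variables requires time $2^{\Omega(N)}$ (Impagliazzo and Paturi, 2001).

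**Theorem 9.** *Let the number of classes be part of the input, and let $L$ be the input length. The following hold even when all counts are in $\{0,1\}$.*

1. *For some constant $c_0>0$, it is NP-hard to find at most $k$ features with gain at least $(1-c_0/\log k)\phi(k)$.*
2. *Under the exponential time hypothesis, no approximation scheme runs in time $L^{2^{o(1/\epsilon)}}$.*
3. *Unless FPT = W[1], no approximation scheme runs in time $\Gamma(\epsilon)L^{O(1)}$ for a computable function $\Gamma$.*

*Proof.* By monotonicity we may pad any output to size $k$.

For the first claim, take a graph of maximum degree three. Create a feature for each vertex and a class for each edge, with $f_{jc}=1$ when they are incident. Bring every weight up to three by adding classes that belong to a single feature. If $S$ spans $e(S)$ edges, then (18) reads

$$
F(S)=3k\log k-(2\log2)\,e(S).
$$

Put $c_0=\kappa/3$. If there is an independent set of size $k$, then a solution with the stated ratio has $e(S)\le\kappa k/(2\log2)<\kappa k$. If the independence number is at most $(1-\kappa)k$, then every set of size $k$ has $e(S)\ge\kappa k$, because deleting one endpoint of each spanned edge leaves an independent set. The solution thus distinguishes the two cases.

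For the second claim, run the scheme with $\epsilon=c_0/\log L$. Since $k\le L$, it solves the NP-hard problem of the first claim in time $2^{L^{o(1)}}$. This contradicts the exponential time hypothesis.

For the third claim, take a graph with $p\ge3$ nonempty color classes and discard the edges within a color. Let $Q$ be the least power of two exceeding the number of vertices. Identify the vertices with distinct nonzero vectors of $\mathbb F_2^{\log_2Q}$, and put $X_v=\{y:\langle v,y\rangle=1\}$. For $u\ne v$, the sets $X_u$ and $X_v$ cut this space into four parts of size $Q/4$.

For each ordered pair $(a,b)$ of distinct colors, create a block of $Q$ classes indexed by the space. The features are the vertices and the edges.

- A vertex $v$ of color $a$ occurs in the classes $X_v$ of every block $(a,b)$.
- An edge $uv$ with colors $a,b$ occurs in the complement of $X_u$ in block $(a,b)$, and in the complement of $X_v$ in block $(b,a)$.

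Pad every weight to $q=pQ$ as before, and let $k=p+\binom p2$.

The vertices and edges of a clique with all $p$ colors share no class, so their gain is $kq\log k$. Any other set of size $k$ contains two vertices of one color, or two edges with the same pair of colors, or a vertex together with an edge that has a different endpoint of that color. In each case two features share at least $Q/4$ classes. By (18), the gain is then at most $kq\log k-(Q/2)\log2$. An approximation with $\epsilon=1/(3kp\log k)$ therefore finds a clique if one exists. This value of $\epsilon$ depends only on $p$, which proves the claim. ∎

Theorems 6 and 9 together show that, unless P = NP, the best ratio achievable in polynomial time for an unrestricted number of classes is $1-\Theta(1/\log k)$.

## 6 Extensions

The relaxation of Sec. 3 is defined for any number of classes by

$$
\psi(k)=\inf_{\boldsymbol\beta}\max_{|S|=k}H_S(\boldsymbol\beta),
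$$

where $\boldsymbol\beta$ ranges over the positive distributions on the classes. We determine, up to a logarithmic factor, how many extra features are needed to reach its value.

**Rounding with several classes.** A vertex argument replaces the exchange walk.

**Theorem 10.** *For $C$ classes, $\phi(k)\le\psi(k)\le\phi(k+C-1)$.*

*Proof.* The first inequality follows from (6). For the second, let $P=\{\mathbf z\in[0,1]^n:\sum_jz_j=k\}$. The function $\sum_jz_jh_j(\boldsymbol\beta)$ is continuous, linear in $\mathbf z$ and convex in $\boldsymbol\beta$, and $P$ is compact and convex. By the minimax theorem (Sion, 1958),

$$
\psi(k)=\max_{\mathbf z\in P}\inf_{\boldsymbol\beta}\sum_jz_jh_j(\boldsymbol\beta).
$$

Let $\mathbf z^*$ attain the maximum, and let $\boldsymbol\mu^*$ be the center of the profiles under the weights $z^*_jw_j$. Restrict attention to the support of $\mathbf z^*$, on which every $h_j(\boldsymbol\mu^*)$ is finite. Identity (6) holds for fractional weights with the same proof. Hence, on the polytope

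$$
\Big\{\mathbf z\in P:\ \sum_jz_jw_j(\mathbf r_j-\boldsymbol\mu^*)=\mathbf 0\Big\},
$$

the inner infimum equals the linear function $\sum_jz_jh_j(\boldsymbol\mu^*)$. This polytope contains $\mathbf z^*$, so one of its vertices $\mathbf z$ has value at least $\psi(k)$.

The $C$ displayed equations sum to zero. Together with the budget, they give at most $C$ independent equations, so $\mathbf z$ has at most $C$ fractional coordinates. If it has any, then at most $k-1$ coordinates equal one. In either case its support $S$ has at most $k+C-1$ elements. Since $H_S\ge\sum_jz_jh_j$ pointwise, $F(S)\ge\psi(k)$. ∎

**Limits of the relaxation.** Let $n=C$ and let the counts form the identity matrix. Then $h_j(\boldsymbol\beta)=-\log\beta_j$. The $k$ largest of these values sum to at least $k/C$ times their total, which is at least $k\log C$, with equality at the uniform distribution. Thus $\psi(k)=k\log C$, whereas $\phi(k)=k\log k$ by (18). For $k+e\le C$ we have $\phi(k+e)\le k\log k+e(1+\log C)$. When $k=C/2$, reaching $\psi(k)$ therefore requires

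$$
e\ge\frac{C\log2}{2(1+\log C)}
$$

extra features. For fixed $k\ge2$, the same example has $\phi(k)/\psi(k)\to0$ as $C\to\infty$. Consequently, comparison with the value of this relaxation cannot give a guarantee like Theorem 6, which is independent of the number of classes.
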